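\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Recoverable robust shortest path problem with a continuous budget:\\
an almost polynomial approximation scheme for bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust shortest path problem under the continuous budgeted interval uncertainty. A path is chosen first, and at most $k$ arcs can be changed once the second-stage costs are known. The published approximation ratios either depend on the cost data or are as large as the number $m$ of arcs. We ask whether the structure of the network can replace the assumptions on the data. We show that, for every fixed $\epsilon\in(0,1)$ and every fixed bound on the treewidth, a $(1+\epsilon)$-approximate solution can be computed in $m^{O((\log\log m)^3/\epsilon)}$ time. For arc series-parallel multidigraphs we also give a polynomial time algorithm with ratio $O(\log(k+1))$. Both results hold for arbitrary nonnegative costs and for the arc inclusion, exclusion and symmetric difference neighborhoods. The recovery parameter $k$ is part of the input and is never exceeded.
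\end{abstract}

\section{Introduction}

Recoverable robustness, due to Liebchen et al.~\cite{LLMS09}, describes a decision made in two steps. A complete solution is bought at known costs, and it can be repaired within a given limit when the uncertain costs are revealed. For shortest paths the model goes back to B\"using~\cite{B12}, and the usual ways of measuring the repair appear in~\cite{SAO09,NO13}. We use the \emph{continuous budgeted uncertainty}~\cite{NO13}, where each second-stage cost lies in an interval and the sum of all cost increases is bounded.

In general digraphs the problem is not approximable unless $\mathrm{P}=\mathrm{NP}$, even without a budget~\cite{B12,JKZa}. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZa} solved the case without a budget in acyclic multidigraphs, with a faster algorithm for arc series-parallel ones. For the continuous budget they derived, following~\cite{HKZ17}, three approximation ratios. These are good when the intervals are narrow, when the budget is large, and when the budget is small, respectively. The same authors later proved that in acyclic digraphs no constant ratio is possible for all data unless $\mathrm{P}=\mathrm{NP}$, and they observed that the ratio $m$, the number of arcs, is achievable~\cite{JKZb}. They also solved exactly the case of bundles of parallel arcs connected in series~\cite{JKZc}.

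These results suggest the following question. \emph{How well can the problem be approximated if nothing is assumed about the data, but the network is series-parallel or, more generally, has bounded treewidth?} We show that every ratio $1+\epsilon$ can be reached in almost polynomial time, with an exponent that grows only as $(\log\log m)^3$. The digraph may contain cycles. For arc series-parallel multidigraphs we also lower the ratio achievable in polynomial time from $m$ to $O(\log(k+1))$, where $k$ is the recovery parameter. Table~\ref{tab} compares these results with the earlier ones.

\begin{table}[h]
\centering\small
\caption{Guarantees for the continuous budget that do not depend on the cost data.}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
Multidigraph & Ratio & Running time & Reference\\ \hline\hline
Acyclic & $m$ & polynomial & \cite{JKZb}\\
Parallel bundles in series & $1$ & polynomial & \cite{JKZc}\\ \hline
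Bounded treewidth & $1+\epsilon$ & $m^{O((\log\log m)^3/\epsilon)}$ & Theorem~\ref{thmtw}\\
Arc series-parallel & $O(\log(k+1))$ & polynomial & Theorem~\ref{thmasp}\\ \hline
\end{tabular}
\end{table}

Under a continuous budget, a first-stage path is protected by a mixture of many recovery paths, each of which must respect $k$ exactly. A dynamic program must therefore remember a whole distribution of partial distances. The standard remedy is to sort, group and shift them~\cite{FL81,KK82} at each node of a balanced decomposition, as was done for vehicle routing in~\cite{JS22}. This leaves a polylogarithmic exponent. Our main tool is a system of arc prices, obtained by maximizing the expected logarithm of the unused recovery, in the spirit of~\cite{EG59}. The prices let us encode the partial distances with $O(\log\log m)$ bits each, on average. They also show that cheap subpaths need to be accounted for only in expectation, so they can be regrouped rarely. We schedule the regrouping by the logarithmic method~\cite{BS80}, and we round the counters as in~\cite{L14}. The polynomial algorithm uses outlier removal (see, e.g.,~\cite{DV04}) and pivotal rounding~\cite{DT98}.

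Section~\ref{secdef} states the problem. Section~\ref{sectw} contains the approximation scheme, and Section~\ref{secasp} the polynomial algorithm. The appendix, which is not used in the proofs, explains why an exact polynomial algorithm cannot be expected.

\section{Recoverable robust shortest path problem}\label{secdef}

Let $G=(V,A)$, $|A|=m$, be a multidigraph without loops or isolated nodes, and let $\Phi\neq\emptyset$ be the set of its simple $s$-$t$ paths. We identify a path with its arc set and with its characteristic vector. Let $\dist(X,Y)$ stand for one of
\[
|Y\setminus X|,\qquad |X\setminus Y|,\qquad |Y\setminus X|+|X\setminus Y|.
\]
For an integer $1\le k\le m$, the set $\Phi(X,k)=\{Y\in\Phi:\dist(X,Y)\le k\}$ is then the \emph{arc inclusion}, \emph{arc exclusion} or \emph{arc symmetric difference neighborhood} of $X$, respectively. Each arc $e$ has a first-stage cost $C_e\ge0$, a nominal second-stage cost $\hat c_e\ge 0$ and a deviation $\Delta_e\ge0$. For a budget $\Gamma^c\ge0$, the scenario set is
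\[
\mathcal U(\Gamma^c)=\Big\{c:\ \hat c_e\le c_e\le \hat c_e+\Delta_e \text{ for } e\in A,\ \ \sum_{e\in A}(c_e-\hat c_e)\le\Gamma^c\Big\}.
\]
Writing $C(X)=\sum_{e\in X}C_e$, and likewise for other vectors, we consider the problem
\[
\textsc{Rec Rob SP}:\quad \min_{X\in\Phi}F(X),\qquad F(X)=C(X)+\max_{c\in\mathcal U(\Gamma^c)}\ \min_{Y\in\Phi(X,k)}c(Y).
\]
For $z\in\mathbb R^A_+$ let $W(z)=\max_{c\in\mathcal U(\Gamma^c)}c\cdot z$. This function is nondecreasing and positively homogeneous. The minimax theorem and linear programming duality give (see also~\cite{JKZa})
\begin{align}
F(X)&=C(X)+\min\{W(y): y\in\conv\Phi(X,k)\},\label{eqF}\\
W(z)&=\min_{\theta\ge0}\Big(\Gamma^c\theta+\sum_{e\in A}\big(\hat c_ez_e+\Delta_e(z_e-\theta)^+\big)\Big).\label{eqW}
\end{align}
The minimum in~\eqref{eqW} is attained at $0$ or at one of the numbers $z_e$.

\begin{lem}\label{lemcond}
Suppose that a random arc set contains each arc $e$ with probability at most $z_e$, and belongs to $\Phi(X,k)$ with probability at least $p>0$. Then $F(X)\le C(X)+W(z)/p$.
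\end{lem}
\begin{proof}
Conditioning on membership in $\Phi(X,k)$ gives $y\in\conv\Phi(X,k)$ with $y\le z/p$.
\end{proof}

\section{The \textsc{Rec Rob SP} problem in multidigraphs of bounded treewidth}\label{sectw}

In this section the undirected graph underlying $G$ has treewidth at most a constant $w$, and $\epsilon\in(0,1/20]$ is fixed. The constants hidden in $O(\cdot)$ depend only on $w$, and $\log$ is the binary logarithm. We assume that $m\ge2^{1/\epsilon}$, since smaller instances can be solved by enumeration.

\subsection{Decomposition of the multidigraph}

A rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log m)$ can be computed in polynomial time~\cite{BH98}. Assign every arc to a bag containing its ends, and attach the arcs of each bag as the leaves of a balanced binary tree. After removing redundant nodes, we get a binary tree whose leaves are the $m$ arcs. The set $Q$ of arcs below a node is called a \emph{cluster}. There are $2m-1$ clusters. The root has depth $1$, and the largest depth is $h=O(\log m)$. The \emph{boundary} of $Q$ consists of the ends of its arcs that lie in $\{s,t\}$ or are incident with an arc outside $Q$. It has $O(1)$ nodes.

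A \emph{piece} of $Q$ is a subset of $Q$, possibly empty, which forms node-disjoint directed paths with ends in the boundary. Its \emph{type} records the pair (first node, last node) of each of these paths, and the set of boundary nodes they visit. A cluster has $O(1)$ types. If $Q$ has children $Q'$ and $Q''$, then every piece of $Q$ is a union of pieces of $Q'$ and $Q''$. Conversely, the types of two such pieces determine whether their union is a piece of $Q$ and, if so, its type. The set $\Phi$ consists of the root pieces of one type. Hence, if $Y\in\Phi$ and $Y\cap Q$ is replaced with a piece of the same type, the result is again in $\Phi$.

\subsection{Recovery plans}

We now define the object that the algorithm searches for. A \emph{plan} for $X\in\Phi$ is a finite set of \emph{classes}. Each class $\kappa$ has a \emph{value} $T(\kappa)$, a \emph{tolerance} $D(\kappa)>0$ and a \emph{mass} $M(\kappa)\ge0$. There is a start class $\kappa_0$ of depth $0$, with $T=k+\frac12$, $D=\frac18$ and $M=1$. Every other class belongs to a cluster and has a type. Informally, such a class produces a piece whose distance from $X$ inside the cluster is about $T(\kappa)$ or less.

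Each class has a random \emph{move}. A move either \emph{aborts}, or specifies a number $g$ and \emph{calls} other classes as follows.
\begin{itemize}
\item The start class calls one class of the root, of the type of the paths in $\Phi$.
\item A class of a non-leaf cluster calls one class of each child. Their types must combine to its own type.
\item A class $\kappa$ of a leaf $\{e\}$ calls nothing. Its type determines a piece $P\subseteq\{e\}$, and we put $\dist(\kappa)=\dist(X\cap\{e\},P)$. For all other classes $\dist(\kappa)=0$.
\end{itemize}
We set $g=0$ for an aborting move. Every other move of $\kappa$ must satisfy
\begin{equation}\label{eqmove}
\dist(\kappa)+\sum_{\kappa'\text{ called}}\Big(T(\kappa')+D(\kappa')\,[D(\kappa')>D(\kappa)]\Big)\le T(\kappa)+g,
\end{equation}
where $[\cdot]$ equals $1$ if the condition holds and $0$ otherwise. The masses must satisfy
\begin{equation}\label{eqmass}
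\sum_\kappa M(\kappa)\Pr(\kappa\text{ calls }\kappa')\le M(\kappa')\qquad\text{for all }\kappa'\ne\kappa_0.
\end{equation}
Let $g_\kappa$ be the number specified by the random move of $\kappa$. The \emph{risk} of the plan is
\begin{equation}\label{eqrisk}
R=\sum_\kappa M(\kappa)\left(\Pr(\kappa\text{ aborts})+\frac{(\E g_\kappa)^+}{D(\kappa)}+\frac{\E g_\kappa^2}{D(\kappa)^2}\right).
\end{equation}
Its \emph{load} $z_e$ on an arc $e$ is the total mass of the classes of the leaf $\{e\}$ whose piece is $\{e\}$.

\begin{lem}\label{lemsound}
If $X$ has a plan with load $z$ and risk $R<\frac14$, then $F(X)\le C(X)+W(z)/(1-4R)$.
\end{lem}
\begin{proof}
Draw the moves of all classes independently. Say that a class is \emph{visited} if it is reached from $\kappa_0$ by calls. At most one class of each cluster is visited. By~\eqref{eqmass} and induction on depth, $\kappa$ is visited with probability at most $M(\kappa)$. Let $Y$ be the union of the pieces of the visited leaf classes. Then $\Pr(e\in Y)\le z_e$, and $Y\in\Phi$ unless a visited class aborts.

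A visited class \emph{opens a region} if it is $\kappa_0$ or its tolerance exceeds that of its caller. Otherwise it joins the region of its caller. Let $J_{\kappa\nu}$ be the indicator of the event that $\kappa$ opens a region containing $\nu$, and put $Z_\kappa=\sum_\nu J_{\kappa\nu}g_\nu$. Suppose that no visited class aborts and that $Z_\kappa\le D(\kappa)$ for all $\kappa$. Summing~\eqref{eqmove} over the visited classes, we get $\dist(X,Y)\le T(\kappa_0)+D(\kappa_0)<k+1$. So $Y\in\Phi(X,k)$.

The indicator $J_{\kappa\nu}$ depends only on moves at depths smaller than that of $\nu$. Hence, for a fixed $\kappa$, the variables $J_{\kappa\nu}(g_\nu-\E g_\nu)$ have mean zero and are uncorrelated. Also, $J_{\kappa\nu}=1$ implies $D(\nu)\le D(\kappa)$. Apply Chebyshev's inequality to the sum of these variables, and Markov's inequality to $\sum_\nu J_{\kappa\nu}(\E g_\nu)^+$, both with the threshold $D(\kappa)/2$. This gives
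\[
\Pr\big(Z_\kappa>D(\kappa)\big)\le\sum_\nu \E J_{\kappa\nu}\left(\frac{2(\E g_\nu)^+}{D(\nu)}+\frac{4\,\E g_\nu^2}{D(\nu)^2}\right).
\]
Since $\sum_\kappa\E J_{\kappa\nu}\le M(\nu)$, we have $Y\notin\Phi(X,k)$ with probability at most $4R$. Lemma~\ref{lemcond} completes the proof.
\end{proof}

\subsection{Prices of the recovery paths}

Fix $X\in\Phi$ and $y\in\conv\Phi(X,k)$. We will show that $X$ has a plan with small risk, load at most $(1+O(\epsilon))y$, and a very short description at each cluster. This is only an existence proof, and the algorithm never computes the objects used in it. Put
\[
N=\lceil (m+1)/\epsilon\rceil,\qquad \Lambda=2\ln(m+1)/\epsilon .
\]
The \emph{slack} of $Y\in\Phi(X,k)$ is $\sigma(Y)=k+1-\dist(X,Y)\in[1,m+1]$.

\begin{lem}\label{lemprice}
There are paths $Y_1,\dots,Y_N\in\Phi(X,k)$ and prices $\pi\in\mathbb R_+^A$ such that each arc $e$ lies on at most $(1+\epsilon)^2Ny_e$ of the paths, each $Y_i$ maximizes $\ln\sigma(Y)-\pi(Y)$ over $\Phi(X,k)$, and $\pi(Y_i)\le\Lambda$.
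\end{lem}
\begin{proof}
Maximize $\sum_Y\mu_Y\ln\sigma(Y)$ over the distributions $\mu$ on $\Phi(X,k)$ with $\sum_{Y\ni e}\mu_Y\le(1+\epsilon)y_e$ for all $e$. The dual problem minimizes $\lambda+(1+\epsilon)\pi\cdot y$ subject to $\pi\ge0$ and $\lambda+\pi(Y)\ge\ln\sigma(Y)$ for all $Y$. Take optimal solutions, with $\mu$ supported on at most $m+1$ paths.

Averaging the dual constraints over a distribution with mean $y$ gives $\lambda+\pi\cdot y\ge0$. The optimal value is at most $\ln(m+1)$, so $\epsilon\,\pi\cdot y\le\ln(m+1)$. If $\mu_Y>0$, then the dual constraint of $Y$ is tight. Thus $Y$ is a maximizer, and $\pi(Y)=\ln\sigma(Y)-\lambda\le\ln(m+1)+\pi\cdot y\le\Lambda$. Take $\lfloor(1+\epsilon)N\mu_Y\rfloor$ copies of each $Y$. This gives at least $N$ paths, and we keep $N$ of them.
\end{proof}

An \emph{item} is a pair $u=(i,Q)$, where $1\le i\le N$ and $Q$ is a cluster. Its children are the items $(i,Q')$ for the children $Q'$ of $Q$. It has the type of $Y_i\cap Q$, and we define
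\[
\ell_u=\dist(X\cap Q,Y_i\cap Q),\quad \pi_u=\pi(Y_i\cap Q),\quad \sigma_u=\sigma(Y_i),\quad D_u=2^{\lfloor\log\sigma_u\rfloor-2}.
\]
Thus $4D_u\le\sigma_u<8D_u$. The \emph{color} of $u$ is the parity of $\log D_u$. The length $\ell$ and the price $\pi$ add up over the children. In particular,
\begin{equation}\label{eqtotal}
\sum_u\pi_u\le Nh\Lambda .
\end{equation}
Let $\zeta$ be the largest power of two not exceeding $\epsilon/(c_0h^3\Lambda)$, where $c_0$ is a sufficiently large constant depending on $w$. Then $\log(1/\zeta)=O(\log\log m)$. An item $u$ is \emph{light} if $\pi_u\le\zeta^2$, and \emph{heavy} otherwise. We order the items of the same cluster and type lexicographically by $(\ell_u,\sigma_u,i)$, and denote this order by $\preceq$.

\begin{lem}\label{lemexch}
Let $v\preceq u$.
\begin{enumerate}
\item[(a)] We have $\pi_v\ge\pi_u$, $\ \ell_u-\ell_v\le\sigma_u(\exp(\pi_v-\pi_u)-1)$ and $\sigma_v\le\sigma_u+\ell_u-\ell_v$.
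\item[(b)] If $u$ and $v$ have the same color and $D_v>D_u$, then $\ell_v+2D_v\le\ell_u$.
\item[(c)] If $v$ is light, then $\ell_u-\ell_v\le16D_u\pi_v$. If, moreover, the colors are equal, then $D_v\le D_u$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x=\ell_u-\ell_v\ge0$. Inserting the piece of $v$ into the path of $u$ gives a path in $\Phi(X,k)$ with slack $\sigma_u+x$. By Lemma~\ref{lemprice}, $\ln(1+x/\sigma_u)\le\pi_v-\pi_u$, which gives the first two claims of~(a). If $x=0$, the third follows from the definition of $\preceq$. Suppose that $x>0$ and $\sigma_v>\sigma_u+x$. Exchanging the two pieces gives two paths in $\Phi(X,k)$ with the same total price as before, and $(\sigma_u+x)(\sigma_v-x)>\sigma_u\sigma_v$. This contradicts Lemma~\ref{lemprice}.

In~(b) we have $D_v\ge4D_u$, so $x\ge\sigma_v-\sigma_u\ge4D_v-8D_u\ge2D_v$. In~(c), part~(a) gives $x\le 8D_u\cdot2\pi_v\le 2D_u$, and the last claim then follows from~(b).
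\end{proof}

\subsection{A plan with a short description}

\subsubsection{The classes}

Each class other than $\kappa_0$ will be a set of items of one cluster and type, and each item $u$ will belong to exactly one class $\kappa_u$. The $\preceq$-last member of a class is its \emph{leader}. By Lemma~\ref{lemexch}(a), it has the least price in the class. We set $D(\kappa)=D_v$, where $v$ is the leader of $\kappa$.

\paragraph{Grouping.} Consider a set of $n$ items of one cluster, type and color, ranked $1,\dots,n$ by $\preceq$. To \emph{group} it with parameters $\delta>0$ and $r\ge1$, we cut it after the ranks $\lceil r(1+\delta)^j\rceil$, $j=0,1,\dots$. This gives at most $2+\log_{1+\delta}(n/r)$ groups. The items of rank less than $r$ stay in their group, but are called \emph{lost}. An item of rank $i\ge r$ gets a random \emph{substitute}, namely the item of rank $\lceil U/(1+\delta)\rceil$, where $U$ is uniform in $(i-1,i]$. Some cut lies between $\lceil i/(1+\delta)\rceil$ and $i$, inclusive. Therefore:
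\begin{itemize}
\item[(G1)] all members $v$ of the group of a substitute of $u$ satisfy $v\preceq u$;
\item[(G2)] each item is, in expectation, the substitute of at most $1+\delta$ items.
\end{itemize}
We use the two accuracies $\delta_1=\epsilon/h$ and $\delta_2=\epsilon/(1+\log h)$.

\paragraph{Heavy items.} For each cluster, type and color, group the $n$ heavy items with $\delta=\delta_1$ and $r=\max\{1,\zeta^3n\}$. The groups are the \emph{heavy classes}. By~\eqref{eqtotal} there are at most $Nh\Lambda/\zeta^2$ heavy items, so at most $\zeta Nh\Lambda$ of them are lost.

\paragraph{Light items.} For a depth $d$, split $\{1,\dots,d\}$ into consecutive intervals whose lengths are the powers of two in the binary expansion of $d$, in decreasing order. For example, $d=13$ gives $\{1,\dots,8\}$, $\{9,\dots,12\}$, $\{13\}$. The \emph{birth} of a light item is the least depth of a light item among itself and its ancestors. For a light item $u$ of depth $d$, let $I(u)$ be the interval of $d$ containing its birth. Call $u$ \emph{fresh} if $d\in I(u)$. If $u$ is not fresh, then its parent is light and has the same interval. If $u$ is fresh and its parent $v$ is light, then $|I(u)|\ge2|I(v)|$.

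We process the depths in increasing order, marking some light items as \emph{loose} on the way. For each cluster of the current depth, each type and each color, group the fresh items that are not loose, with $\delta=\delta_2$ and $r=1$. No item is lost. Split the groups further according to $D_u$, and call the resulting classes \emph{heads}. By Lemma~\ref{lemexch}(c), $D_u$ is nondecreasing along the order, so the splitting adds only $O(\log m)$ cuts.

The \emph{family} $\mathcal F$ of a head consists of its members and of all their descendants with the same interval. For a cluster $Q$, let $\Pi_{\mathcal F}(Q)$ be the total price of the items of $\mathcal F$ at $Q$. These numbers now stay fixed. The items of $\mathcal F$ with a given cluster and type form one class. As long as $\mathcal F$ has a class $\kappa$ at some cluster $Q$ with
\begin{equation}\label{eqprune}
0<|\kappa|<\Pi_{\mathcal F}(Q)/\zeta ,
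\end{equation}
we \emph{prune} it: its members and all their descendants are marked as loose and removed from $\mathcal F$. The head is never pruned, because its members are light.

Finally, the loose items with the same cluster, type and $D_u$ form a \emph{loose class}. Every item now belongs to one class, and the members of a light class have equal $D_u$.

A family has $O(1)$ classes at each cluster, and each is pruned at most once. Families are disjoint. By~\eqref{eqtotal} and~\eqref{eqprune}, the pruned classes had $O(Nh\Lambda/\zeta)$ members in total. Each of these members, together with its descendants, has total price at most $h\zeta^2$. Hence
\begin{equation}\label{eqloose}
\sum_{u\text{ loose}}\pi_u=O(\zeta Nh^2\Lambda).
\end{equation}

Let us count the classes of one cluster. There are $O(\log(1/\zeta)/\delta_1)$ heavy and $O(\log m)$ loose ones. The depth of the cluster has $O(\log h)$ intervals. Each interval determines the cluster at which its heads were formed, and that cluster has $O(\log m/\delta_2)$ heads. So the number of classes of a cluster is
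\begin{equation}\label{eqcount}
O\big(\epsilon^{-1}\log m\,(\log\log m)^2\big).
\end{equation}

\subsubsection{Values, moves and masses}

We first define unrounded values $T^*(\kappa)$. For a heavy class, $T^*(\kappa)$ is the length of its leader. For a light item $u$, write $\dev(u)=T^*(\kappa_u)-\ell_u$, and let $H(u)$ be the set of children of $u$ in the same family as $u$. For a loose item $H(u)=\emptyset$. The values of the light classes are determined, from the leaves upwards, by the condition
\begin{equation}\label{eqgamma}
\sum_{u\in\kappa}\gamma(u)=0,\qquad\text{where}\quad \gamma(u)=\sum_{v\in H(u)}\dev(v)-\dev(u).
\end{equation}

\begin{lem}\label{lemdev}
The value $T^*$ of a head is the average length of its members. There are numbers $\psi(\kappa)\in[0,h\zeta]$ for the light classes such that $|\dev(u)|\le32D_u(\psi(\kappa_u)+\pi_u)$ for each light item $u$, and
\[
\sum_{u\text{ light}}\psi(\kappa_u)\le Nh^2\Lambda,\qquad \sum_{u\text{ loose}}\psi(\kappa_u)=\sum_{u\text{ loose}}\pi_u .
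\]
\end{lem}
\begin{proof}
Fix a family, and let $Q$ be the cluster of its head or a cluster below it. The sets $H(u)$ of the family's items at $Q$ partition its items at the children of $Q$. By~\eqref{eqgamma} and induction, the deviations of its items at $Q$ sum to zero. This proves the first claim.

Let $\bar\ell(\kappa)$ and $\bar\pi(\kappa)$ be the average length and price in a light class $\kappa$, and define
\[
\psi(\kappa)=\bar\pi(\kappa)+\frac1{|\kappa|}\sum_{u\in\kappa}\sum_{v\in H(u)}\psi(\kappa_v),\qquad
\chi(\kappa)=\frac{|T^*(\kappa)-\bar\ell(\kappa)|}{16D(\kappa)}+\bar\pi(\kappa).
\]
Lemma~\ref{lemexch}(c) gives $|\ell_u-\ell_v|\le16D(\kappa)(\pi_u+\pi_v)$ for $u,v\in\kappa$. Averaging over $v$, we obtain
\[
|\dev(u)|\le16D_u(\chi(\kappa_u)+\pi_u).
\]
By~\eqref{eqgamma}, $T^*(\kappa)-\bar\ell(\kappa)$ is the average of $\sum_{v\in H(u)}\dev(v)$ over $u\in\kappa$. Since $\sum_{v\in H(u)}\pi_v\le\pi_u$, it follows that
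\[
\chi(\kappa)\le2\bar\pi(\kappa)+\frac1{|\kappa|}\sum_{u\in\kappa}\sum_{v\in H(u)}\chi(\kappa_v).
\]
By induction $\chi\le2\psi$, which gives the bound on $|\dev(u)|$.

For a loose class, $\psi=\bar\pi\le\zeta^2$. For a family $\mathcal F$ and a cluster $Q$ as above, induction shows that the sum of $|\kappa|\psi(\kappa)$ over its classes at $Q$ equals the total price of its items at $Q$ and below. This is at most $h\Pi_{\mathcal F}(Q)$. No remaining class satisfies~\eqref{eqprune}, so $\psi(\kappa)\le h\zeta$. Summing over all families, clusters and loose classes, and using~\eqref{eqtotal}, gives the bound on the sum.
\end{proof}

Let $J=\lceil\log(8N/\zeta)\rceil$. A \emph{short number} has the form $a2^j$, with integers $|a|\le2/\zeta$ and $|j|\le J$. It can be written with $O(\log\log m)$ bits. Every $x$ with $|x|\le2^J$ can be rounded up or down to a short number with error at most $\max\{\zeta|x|,2^{-J}\}$. For heavy items and classes we put $\gamma=\psi=0$. We can now complete the plan.

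\paragraph{Values.} Let $v$ be the leader of $\kappa$, and let $q(\kappa)$ be the largest power of two not exceeding $\zeta D_v(\pi_v+1/m)$. This is a short number. Round $\ell_v$ down to a multiple of $q(\kappa)$, round $T^*(\kappa)-\ell_v$ down to a short number, and let $T(\kappa)$ be the sum of the results. By Lemma~\ref{lemdev}, and since the leader has the least price, every $u\in\kappa$ satisfies
\begin{equation}\label{eqround}
0\le T^*(\kappa)-T(\kappa)\le O(\zeta)\,D(\kappa)\big(\pi_u+1/m+\psi(\kappa)\big).
\end{equation}

\paragraph{Moves.} A class $\kappa\neq\kappa_0$ picks a uniformly random member $u$. It aborts if a child of $u$ is lost. Otherwise, for each child $v$, it calls the class of the substitute of $v$ if $\kappa_v$ is a heavy class or a head, and it calls $\kappa_v$ in the remaining cases. The number $g$ is
\[
\gamma(u)+\sum_{v\text{ loose child of }u}|\dev(v)|+T^*(\kappa)-T(\kappa),
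\]
rounded up to a multiple of $2^{-J}$. The start class picks a uniformly random root item. It aborts if this item is lost, and otherwise calls the class of its substitute, with $g=0$.

\paragraph{Masses.} The \emph{level} of a class is $0$ if it is heavy, $1+\log|I|$ if it belongs to a family with interval $I$, and $1+\log h$ if it is loose. For a class $\kappa$ of depth $d$ and level $j$, we obtain $M(\kappa)$ by rounding $(1+\delta_1)^{2d}(1+\delta_2)^j|\kappa|/N$ up to a short number. The rounding costs a factor of at most $1+\zeta\le1+\delta_1$, so
\begin{equation}\label{eqM}
M(\kappa)\le\exp(4\epsilon)\,|\kappa|/N .
\end{equation}

\begin{lem}\label{lemplan}
The construction gives a plan for $X$ with load $z\le\exp(6\epsilon)\,y$ and risk at most $\epsilon$. All its numbers $g$ lie in $[-m,m]$.
\end{lem}
\begin{proof}
We first check~\eqref{eqmove}. Recall that $T\le T^*$. If $\kappa'$ is the class of a substitute of $v$, and $v'$ is its leader, then (G1) and Lemma~\ref{lemdev} give
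\begin{equation}\label{eqsub}
v'\preceq v\qquad\text{and}\qquad T^*(\kappa')\le\ell_{v'}\le\ell_v .
\end{equation}
For the start class, $T(\kappa')+D(\kappa')\le k+1-\sigma_{v'}+\sigma_{v'}/4\le k+\frac14$. For a leaf class, all members have length $\dist(\kappa)=T^*(\kappa)$, and the condition is immediate.

Let $\kappa$ be a light non-leaf class. By Lemma~\ref{lemexch}(c), no called class has a larger tolerance. By~\eqref{eqsub}, the left side of~\eqref{eqmove} is at most $\ell_u$ plus the deviations of the loose children and of the children in $H(u)$. By the definition of $\gamma(u)$, this is at most $T(\kappa)+g$.

Let $\kappa$ be a heavy non-leaf class. Each child $v$ of $u$ is heavy or belongs to a head, so~\eqref{eqsub} applies. If $D(\kappa')>D_u$, then $T^*(\kappa')+D(\kappa')\le\ell_v$ by Lemma~\ref{lemexch}(b). So, whether or not $D(\kappa')>D_u$, the term of $\kappa'$ in~\eqref{eqmove} is at most $\ell_v+D_u[D_u>D(\kappa)]$. The two terms sum to at most $\ell_u+2D_u[D_u>D(\kappa)]$. By Lemma~\ref{lemexch}(b), applied to $u$ and the leader of $\kappa$, this is at most $T^*(\kappa)\le T(\kappa)+g$.

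Next we check~\eqref{eqmass} for a class $\kappa'$ of depth $d$ and level $j$. Regard $\kappa_0$ as a class of level $0$ with $N$ members. Each member of a calling class of level $j'$ carries mass at most $(1+\delta_1)^{2d-1}(1+\delta_2)^{j'}/N$. There are three cases.
\begin{itemize}
\item If $\kappa'$ is heavy, then $j'=0$. By (G2), the expected number of members leading to $\kappa'$ is at most $(1+\delta_1)|\kappa'|$.
\item If $\kappa'$ is a head, then $j'\le j-1$, and this number is at most $(1+\delta_2)|\kappa'|$.
\item Otherwise $j'\le j$, and this number is $|\kappa'|$.
\end{itemize}
So~\eqref{eqmass} holds. The bound on the load follows from~\eqref{eqM} and Lemma~\ref{lemprice}.

It remains to bound the risk. Write the number $g$ defined for a member $u$ as $\gamma(u)+\xi(u)$. Lemma~\ref{lemdev} and~\eqref{eqtotal} give
\[
\max_u\frac{|\gamma(u)|}{D(\kappa_u)}=O(h\zeta),\qquad \sum_u\frac{|\gamma(u)|}{D(\kappa_u)}=O(Nh^2\Lambda).
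\]
There are fewer than $2mN$ items. Hence Lemma~\ref{lemdev}, \eqref{eqtotal}, \eqref{eqloose} and~\eqref{eqround} give
\[
0\le\frac{\xi(u)}{D(\kappa_u)}=O(\zeta h\Lambda),\qquad \sum_u\frac{\xi(u)}{D(\kappa_u)}=O(\zeta Nh^2\Lambda).
\]
For large $c_0$, both $|\gamma(u)|$ and $\xi(u)$ are at most $D(\kappa_u)/2$, so $|g|\le m$. Light classes never abort, and $\gamma$ has mean zero in every class. Thus $(\E g_\kappa)^+\le\E\xi$ and $\E g_\kappa^2\le2\E\gamma^2+D(\kappa)\E\xi$. Each lost item causes the abort of only one member. By~\eqref{eqM},
\[
R\le\frac{\exp(4\epsilon)}N\left(\zeta Nh\Lambda+\sum_u\frac{2\xi(u)}{D(\kappa_u)}+\sum_u\frac{2\gamma(u)^2}{D(\kappa_u)^2}\right)=O(\zeta h^3\Lambda).
\]
The hidden constant does not depend on $c_0$, so $R\le\epsilon$ when $c_0$ is large enough.
\end{proof}

\subsubsection{The encoding}

The \emph{label} of a cluster is the list of the types, values, tolerances and masses of its classes. A single value may need $\Theta(\log m)$ bits. The prices show that all the values together need far fewer bits than this suggests.

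\begin{lem}\label{lemcode}
In the plan of Lemma~\ref{lemplan}, every label can be written with $B=O(\epsilon^{-1}\log m\,(\log\log m)^3)$ bits, in a code that does not depend on $X$ or $y$.
\end{lem}
\begin{proof}
Consider the $n$ classes of one cluster and type, numbered in the $\preceq$-order of their leaders. Let $\ell_j,\pi_j,\sigma_j,D_j$ refer to the $j$th leader, and let $q_j$ be the number $q(\kappa)$ of its class. Put $\tilde\ell_j=\lfloor\ell_j/q_j\rfloor q_j$ and $\tilde\ell_0=0$. For each class we write four short numbers: the tolerance, the mass, $q_j$ and $T-\tilde\ell_j$. We also write the nonnegative integer
\[
x_j=\lfloor\ell_j/q_j\rfloor-\lfloor\tilde\ell_{j-1}/q_j\rfloor
\]
in a self-delimiting code of length $O(\log(x_j+2))$. These data determine all $\tilde\ell_j$ in turn, and hence all the values.

The integer $x_1$ needs $O(\log m)$ bits. For $j\ge2$, put $\eta_j=\pi_{j-1}-\pi_j\ge0$, and write $\hat\pi=\pi+1/m$. Lemma~\ref{lemexch}(a) gives
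\[
\ell_j-\ell_{j-1}\le\sigma_j(\exp(\eta_j)-1)\le8D_j\hat\pi_{j-1}\exp(\eta_j),\qquad \sigma_{j-1}\le\sigma_j\exp(\eta_j).
\]
The second inequality yields $q_{j-1}\le2D_j\hat\pi_{j-1}\exp(\eta_j)$. Since $q_j\ge\zeta D_j\hat\pi_j/2$, we get
\[
x_j\le1+\frac{\ell_j-\ell_{j-1}+q_{j-1}}{q_j}\le\frac{21}{\zeta}\cdot\frac{\hat\pi_{j-1}}{\hat\pi_j}\cdot\exp(\pi_{j-1}-\pi_j).
\]
The last two factors telescope, and all prices lie in $[0,\Lambda]$. So the integers $x_j$ need $O(n\log(1/\zeta)+\log m+\Lambda)$ bits in total. The lemma now follows from~\eqref{eqcount}.
\end{proof}

\subsection{The algorithm}

\begin{thm}\label{thmtw}
Fix $w$ and $\epsilon\in(0,1)$. For each of the three neighborhoods, \textsc{Rec Rob SP} under $\mathcal U(\Gamma^c)$ in multidigraphs of treewidth at most $w$ can be approximated within $1+\epsilon$ by a deterministic algorithm with $m^{O((\log\log m)^3/\epsilon)}$ arithmetic operations. The constant in the exponent depends only on $w$.
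\end{thm}
\begin{proof}
It suffices to obtain the ratio $1+O(\epsilon)$ for $\epsilon\le1/20$. We allow only the labels encoded by at most $B$ bits, and only the numbers $g$ that are multiples of $2^{-J}$ in $[-m,m]$. A class then has polynomially many possible moves.

Suppose that the labels of a cluster and of its children are given. We can minimize the contribution of the cluster to~\eqref{eqrisk}, subject to~\eqref{eqmass} for the classes of its children, by a linear program of polynomial size. Its variables are the probabilities of the allowed moves and upper bounds on the terms $(\E g_\kappa)^+$. The same applies to a leaf $\{e\}$, once it is decided whether $e\in X$, and to the start class. We round each of these $2m$ contributions up to a multiple of $\epsilon/(2m)$.

For each multiple $\theta$ of $2^{-J}$ in $[0,2]$ we run the following dynamic program. A state at a cluster $Q$ consists of the type of $X\cap Q$, the label of $Q$, and the sum of the rounded contributions of $Q$ and its descendants, which must not exceed $2\epsilon$. For each state we store the least value of
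\[
C(X\cap Q)+\sum_{e\in Q}\big(\hat c_ez_e+\Delta_e(z_e-\theta)^+\big).
\]
At a leaf this value is determined by the state. At any other cluster we try all its labels and all pairs of states of the children whose types of $X$ can be combined. At the root we require that $X\in\Phi$ and that the total rounded risk, including the start class, is at most $2\epsilon$. We add $\Gamma^c\theta$ and return the path $X$ of the best solution over all $\theta$. This takes $2^{O(B)}m^{O(1)}$ operations.

Let $X^*$ be an optimal path and let $y$ attain the minimum in~\eqref{eqF} for $X^*$. By Lemmas~\ref{lemplan} and~\ref{lemcode}, the search covers a plan for $X^*$ with load $z\le\exp(6\epsilon)y$. The numbers $z_e$ are multiples of $2^{-J}$ in $[0,2]$, so an optimal $\theta$ in~\eqref{eqW} is tried. The best value found is therefore at most $\exp(6\epsilon)F(X^*)$. By~\eqref{eqW} and Lemma~\ref{lemsound}, the returned path satisfies $F(X)\le\exp(6\epsilon)F(X^*)/(1-8\epsilon)$.
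\end{proof}

\section{The \textsc{Rec Rob SP} problem in arc series-parallel multidigraphs}\label{secasp}

An \emph{arc series-parallel} multidigraph with source $s$ and sink $t$ is built from single arcs by series and parallel compositions. Its binary decomposition tree can be found in linear time~\cite{VTL82}. We call the subgraphs at the nodes of this tree \emph{blocks}. These multidigraphs have treewidth at most two, so Theorem~\ref{thmtw} applies to them. We now show that a constant number of integers per block is enough for a logarithmic ratio.

Fix $X\in\Phi$ with characteristic vector $x$. Define the arc lengths $l_e$ as $1-x_e$, $-x_e$ or $1-2x_e$ for the inclusion, exclusion and symmetric difference neighborhood, respectively. Put $K=k$ in the first case and $K=k-|X|$ in the other two. Then $Y\in\Phi(X,k)$ if and only if $l(Y)<K+1$.

Given a potential $\varphi:V\to\mathbb Z$, the \emph{activity} of an arc $e=(i,j)$ is $\alpha_e=|l_e+\varphi(j)-\varphi(i)|$. The lengths of two unit flows between the same two nodes differ by at most the sum of their activities. If an $s$-$t$ flow $z$ uses a block $H$, then $z^H$ denotes its restriction to $H$, scaled to value one. For $\rho\ge1$, a unit $s$-$t$ flow $z$ is \emph{$\rho$-safe} if there are a potential and a number $b>0$ such that
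\begin{equation}\label{eqsafe}
l\cdot z\le K+1-b/\rho,\qquad \alpha\cdot z^H\le b\quad\text{for every block $H$ used by $z$}.
\end{equation}

\begin{lem}\label{lemsafe}
If $z$ is $\rho$-safe, then $F(X)\le C(X)+10\rho\,W(z)$.
\end{lem}
\begin{proof}
We round $z$ by random steps that preserve its expectation. The current unit flow always passes, in series, through some fixed arcs and some \emph{open} blocks. Each round starts with a single open block $H$ carrying $z^H$. Initially $H=G$. We apply the following rules as long as possible.
\begin{itemize}
\item An open arc becomes fixed. An open series block is replaced with its two children. An open parallel block whose flow uses only one child is replaced with this child.
\item Suppose that two open parallel blocks each carry a proper convex combination of the flows $z^{H'}$, $z^{H''}$ of their children. The two coefficients form an interior point of $[0,1]^2$. Take a line through this point along which the total length is constant. Move to one of the two points where it meets the boundary of the square, with probabilities that preserve the expectation.
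\end{itemize}
When no rule applies, at most one block is open, and it is a parallel block. We end the round by replacing it with one of its children, chosen according to the current coefficients. Only this last step changes the length, and by~\eqref{eqsafe} the change is at most $2b$.

The difference between $K+1$ and the current length is thus a martingale, which starts at a value of at least $b/\rho$. Stop as soon as it exceeds $3b$ or no block is open. Unless we stop at the very beginning, the final value is at most $5b$. In either case the final value is positive with probability at least $1/(5\rho)$.

If a block $H$ is still open, replace $z^H$ with a random path from a path decomposition of $z^H$. With probability at least $\frac12$ this path has activity at most $2b$, and then the length grows by at most $3b$. We obtain a random path with expectation $z$, whose length is less than $K+1$ with probability at least $1/(10\rho)$. Lemma~\ref{lemcond} completes the proof.
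\end{proof}

\begin{lem}\label{lemexist}
Let $L=\lceil2\ln(3k+4)\rceil$ and $y\in\conv\Phi(X,k)$. There is an integral $s$-$t$ flow $f$ of value $1\le\nu\le2(m+1)$ such that $z=f/\nu$ is $6L$-safe and $z\le6y$. In~\eqref{eqsafe} one can take $|\varphi|\le m$, and $b$ equal to a ratio of two integers bounded by a polynomial in $m$.
\end{lem}
\begin{proof}
Put $n=m+1$. Write $y$ as a convex combination of at most $n$ paths of $\Phi(X,k)$ with weights $\mu_Y$, take $\lfloor2n\mu_Y\rfloor$ copies of each, and keep $n$ of the copies. For a sublist $\mathcal S$, let $f^{\mathcal S}\le2ny$ be the sum of its paths, and let $a(\mathcal S)$ be the minimum of $\alpha\cdot f^{\mathcal S}$ over all potentials. By minimum cost flow duality, there is an integral circulation $f'$ with
\[
|f'_e|\le f_e^{\mathcal S}\quad\text{for all }e,\qquad l\cdot f'=-a(\mathcal S).
\]
An optimal potential is given by distances in the residual network, so we may take $|\varphi|\le m$.

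For the whole list, $a(\mathcal S)\le nk$. To see this, take $\varphi=0$ for the inclusion neighborhood. For the other two, let $\varphi(j)$ count the arcs of $X$ whose head is not later than $j$ in a fixed topological order. All numbers $l_e+\varphi(j)-\varphi(i)$ are then nonnegative, so $\alpha(Y)=\dist(X,Y)$.

Put $a'(\mathcal S)=a(\mathcal S)+|\mathcal S|$ and start with the whole list. While some $Y\in\mathcal S$ has $\alpha(Y)>La'(\mathcal S)/|\mathcal S|$ under the optimal potential chosen for $\mathcal S$, remove it. Each removal multiplies $a'$ by at most $\exp(-L/n)$. After $\lceil n/2\rceil$ removals we would have
\[
n/3\le|\mathcal S|\le a'(\mathcal S)\le n(k+1)\exp(-L/2)<n/3 .
\]
So the process stops with $|\mathcal S|\ge n/2$.

Let $f=2f^{\mathcal S}+f'$, $\nu=2|\mathcal S|$ and $b=3La'(\mathcal S)/|\mathcal S|$. Then $f^{\mathcal S}\le f\le3f^{\mathcal S}$, so $z\le6y$. Moreover,
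\[
K+1-l\cdot z\ge1+\frac{a(\mathcal S)}{2|\mathcal S|}\ge\frac b{6L}.
\]
If $j$ paths of $\mathcal S$ cross a block $H$, then $f$ sends at least $j$ units through $H$, with total activity at most $3j\cdot La'(\mathcal S)/|\mathcal S|=jb$. Hence~\eqref{eqsafe} holds with $\rho=6L$.
\end{proof}

\begin{thm}\label{thmasp}
For each of the three neighborhoods, \textsc{Rec Rob SP} under $\mathcal U(\Gamma^c)$ in arc series-parallel multidigraphs can be approximated within $O(\log(k+1))$ in deterministic polynomial time.
\end{thm}
\begin{proof}
We enumerate the possible values of $\nu$ and $b$ from Lemma~\ref{lemexist}, and $\theta\in\{0,\frac1\nu,\dots,1\}$. For each choice we minimize
\[
C(X)+\Gamma^c\theta+\sum_{e\in A}\big(\hat c_ef_e/\nu+\Delta_e(f_e/\nu-\theta)^+\big)
\]
over $X$, $f$ and $\varphi$ by dynamic programming. The state of a block $H$ consists of five polynomially bounded integers: the number of arcs of $X$ in $H$, the value of $f$ in $H$, the potential difference between the terminals (at most $2m$ in absolute value), and the total length and total activity of $f$ in $H$.

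In a series composition the flow values must agree, $X$ uses both children or neither, and the other entries add up. In a parallel composition the potential differences must agree, $X$ uses at most one child, and the other entries add up. We discard the states that violate the second condition of~\eqref{eqsafe}. At the root we require a nonempty $X$, the flow value $\nu$, and the first condition of~\eqref{eqsafe} with $\rho=6L$.

By Lemma~\ref{lemexist}, applied to an optimal path and a minimizer in~\eqref{eqF}, the best value is at most $6$ times the optimum. By~\eqref{eqW} and Lemma~\ref{lemsafe}, the corresponding path is a $360L$-approximate solution.
\end{proof}

\section{Conclusion}

Under the continuous budgeted uncertainty, bounded treewidth removes the need for assumptions on the cost data. Every fixed accuracy can be reached in $m^{O((\log\log m)^3)}$ time, for all three neighborhoods and without relaxing the recovery parameter. In particular, the problem is not APX-hard for any fixed treewidth, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O((\log\log n)^3)})$. In arc series-parallel multidigraphs a logarithmic ratio can be reached in polynomial time.

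The scheme is not polynomial, and we do not know whether the factor $(\log\log m)^3$ can be removed from its exponent. We also leave open whether a constant ratio is achievable in polynomial time for arc series-parallel multidigraphs.

\appendix
\section{Appendix}

To justify the use of approximation, we check that the exact problem is NP-hard in arc series-parallel multidigraphs. We reduce from \textsc{Exact Cover by 3-Sets}~\cite{GJ79} on the ground set $\{1,\dots,3q\}$. Put $n=6q$, $k=13q+1$ and $\Gamma^c=1$.

The \emph{fan} of a list of $n$ integers has a \emph{spine} $v_0,\dots,v_{k+1}$ and, for each entry $j$, a separate \emph{bypass} of $j+1$ arcs from $v_0$ to $v_{j+1}$. The first arc of the spine has $\hat c_e=1$. The first arc of each bypass has $C_e=\Delta_e=1$. All other data are zero. The list of a triple contains $6q+j$ and $12q+1-j$ for each of its elements $j$, and $n-6$ zeros. We join in series $q$ copies of the parallel composition of the fans of all triples, followed by the fan of $0,\dots,n-1$. All $s$-$t$ paths have the same number of arcs, so the three neighborhoods coincide if the recovery parameter is doubled for the symmetric difference.

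Suppose that $F(X)\le1/n$. Then $X$ consists of spines, and so selects $q$ triples. Every recovery path stays in the fans of $X$. If an optimal mixture in~\eqref{eqF} uses the first spine arc of some fan with probability $p$, its cost is at least $p+(1-p)/n$. Hence $p=0$, and each bypass of the selected fans is used with probability exactly $1/n$. The entries along each path of the mixture sum to at most $k-(q+1)=12q$. Their expected sum is $(18q+1)/2+(6q-1)/2=12q$, so the sum always equals $12q$. For $j\le3q$, the entry $6q-j$ of the last fan can be completed to $12q$ only by the entry $6q+j$. Thus the $q$ selected triples cover the ground set.

Conversely, an exact cover supplies each of the entries $6q+1,\dots,12q$ once. Combine each of them with its complement in the last fan and with unused zeros in the other fans. This gives $n$ recovery paths with no common bypass, so $F(X)\le1/n$.

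\end{document}
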